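# A Pentachotomy for List Transductive Online Learning in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Shaeiri (2025) proved that realizable list transductive online learning has three mistake rates: constant, $\log T$, and $T$. Their logarithmic lower bound places the instances in a carefully chosen order. We determine how much of it survives when up to $T$ distinct instances are shuffled uniformly and the order is shown to both players before any label is chosen.

For finite label spaces, the answer depends on the list size $L$. The slowest unbounded rate is $\log T$ for $L=1$, $\log T/\log\log T$ for $L=2$, and $\log\log T$ for every $L\ge3$. Each is attained with $L+1$ labels. More generally, every class with finitely many labels falls into one of five regimes:
$$O(1),\qquad (\log\log T)^{1+o(1)},\qquad \Theta\Big(\frac{\log T}{\log\log T}\Big),\qquad \Theta(\log T),\qquad T.$$
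Two new parameters, the thick dimension and the quiet dimension, distinguish the middle three. With countably many labels and $L\ge2$, the lower bound can disappear entirely.

## 1. Introduction

A list learner may name $L$ labels for each instance, and it makes a mistake when the true label is not among them. In the transductive online setting, it also sees the whole sequence of instances in advance. Hanneke and Shaeiri (2025) showed that this setting has a gap: if the optimal number of mistakes is unbounded, it grows at least as fast as $\log T$.

Their motivating example is a gambler who predicts the results of a tournament with a published schedule. Suppose that the organizers choose the matches, each to be played once, but draw their order by lot. The results may still be adversarial, and may depend on the draw. The known lower bound no longer applies, because it concerns one special schedule.

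With one guess per round and finitely many labels, the draw does not change the rate. A class with unboundedly many mistakes contains thresholds, and shuffled thresholds still allow a long binary search. Defeating a list requires an $(L+1)$-way search, which turns out to be more fragile. We address two questions:

- How much of the $\Omega(\log T)$ lower bound holds for a random order of distinct instances?
- Which rates are possible in random order, and which properties of the class determine them?

### 1.1. Related Work

**Transductive Online Learning.** Ben-David, Kushilevitz and Mansour (1997) studied the best and worst orders of a set of instances, and expressed the mistake bound of a fixed order as the rank of a tree. The worst-order trichotomy is due to Hanneke, Moran and Shafer (2023) for finitely many labels, Hanneke et al. (2024) for arbitrary labels, and Hanneke and Shaeiri (2025) for lists. For $L=1$, the same three rates arise when the adversary orders a known set adaptively (Hanneke and Shaeiri, 2026). Chase et al. (2025) showed that labels off the target's path in a Littlestone tree can help a transductive learner. That idea also underlies our quiet dimension.

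**List Online Learning.** Moran et al. (2023) introduced the $(L+1)$-Littlestone dimension. Hanneke et al. (2025) used Ramsey theory on trees to relate it to privacy. They also showed that its usual equivalence with a threshold-type dimension fails for lists.

**Random Orders.** Random presentation orders appear already in Goldman, Rivest and Schapire (1993). Recent work treats halfspaces (Diakonikolas et al., 2023) and regret when labeled examples are fixed before the shuffle (Bernasconi et al., 2025). We keep the transductive convention that labels are chosen after the order is known. Our finite-label case $L=1$ can also be derived from the known connection between Littlestone dimension and thresholds. The contribution concerns $L\ge2$, where we know of no earlier classification.

### 1.2. Overview of the Main Results

#### 1.2.1. Shuffled List Transductive Online Learning Framework

A problem $\mathcal Q=(\mathcal X,L,\mathcal Y,\mathcal C)$ consists of an instance space, a list size, a label space, and a nonempty class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$. The adversary chooses a *set* of at most $T$ instances. The set is shuffled uniformly and the order is announced. The usual realizable list game is then played on that sequence.

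We write $\mathbf M^{\rm sh}(\mathcal Q,T)$ for the optimal expected number of mistakes, and $\mathbf M^\star(\mathcal Q,T)$ for its worst-order counterpart. Asymptotic constants may depend on $\mathcal Q$.

#### 1.2.2. The Five Regimes

Let $\mathrm B$ and $\mathrm D$ be the Level-constrained Branching and Littlestone dimensions of Hanneke and Shaeiri (2025). The *thick dimension* $\mathrm{Th}$ measures shattered trees that offer many interchangeable instances at every node. The *quiet dimension* $\mathrm{Qu}$ measures shattered trees whose off-path labels are all equal.

**Theorem 1.1.** *Let $\mathcal Y$ be finite. Exactly one of the following cases holds.*

| Case | Condition | $\mathbf M^{\rm sh}(\mathcal Q,T)$ |
|---|---|---|
| (i) | $\mathrm B<\infty$ | $O(1)$ |
| (ii) | $\mathrm B=\infty$, $\mathrm{Qu}<\infty$, $\mathrm{Th}<\infty$ | $(\log\log T)^{1+o(1)}$ |
| (iii) | $\mathrm{Qu}=\infty$, $\mathrm{Th}<\infty$ | $\Theta(\log T/\log\log T)$ |
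| (iv) | $\mathrm{Th}=\infty$, $\mathrm D<\infty$ | $\Theta(\log T)$ |
| (v) | $\mathrm D=\infty$ | $T$ |

*In case (ii), the lower bound is $\Omega(\log\log T)$ and the upper bound is $\log\log T\cdot2^{O(\sqrt{\log\log\log T})}$.*

Cases (ii)–(iv) all have worst-order rate $\Theta(\log T)$. We do not know whether the extra factor in case (ii) can always be removed.

For the lower bounds, we use Ramsey theory to control off-path labels and then find a subtree that arrives from top to bottom. For the upper bound in case (iii), a potential that counts thick trees of maximum depth shows that only $T^{O(1)}2^{O(j)}$ sequences of $j$ mistakes matter.

Case (ii) is the hardest. Without quiet trees, a part of the adversary's tree becomes unusable if certain other instances arrive before it. We show that this confines a constant fraction of the adversary's depth to a small set of instances, and we iterate over time scales.

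#### 1.2.3. Dependence on the List Size

**Theorem 1.2.** *For finite label spaces, the cases that occur are exactly (i), (iv) and (v) when $L=1$, all but (ii) when $L=2$, and all five when $L\ge3$. Moreover, put*
$$g_1(T)=\log T,\qquad g_2(T)=\frac{\log T}{\log\log T},\qquad g_L(T)=\log\log T\quad(L\ge3).$$
*Every problem with finitely many labels and $\mathrm B=\infty$ has $\mathbf M^{\rm sh}(\mathcal Q,T)=\Omega(g_L(T))$. For every $L$, some such problem with $L+1$ labels has $\mathbf M^{\rm sh}(\mathcal Q,T)=\Theta(g_L(T))$.*

Thus $g_L$ is the best possible random-order version of the logarithmic lower bound. For $L\ge2$, the restriction to finitely many labels is necessary.

**Theorem 1.3.** *For every $L\ge2$, some problem with countably many labels has $\mathbf M^\star(\mathcal Q,T)=\Omega(\log T)$ and $\mathbf M^{\rm sh}(\mathcal Q,T)=O(1)$.*

### 1.3. Organization

Section 2 gives definitions and tools. Section 3 proves the lower bounds and assembles Theorem 1.1. Section 4 treats the list size, and Section 5 lists open questions. The upper bounds are proved in Appendix A, and the examples are analyzed in Appendix B.

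## 2. Notations, Definitions, and Preliminaries

### 2.1. Notations

Logarithms have base 2. Put $b=L+1$ and $k=|\mathcal Y|\ge L$. We assume $k<\infty$ unless stated otherwise. The letter $\kappa$ denotes a sufficiently large constant depending only on $\mathcal Q$, which may change between occurrences. For $\mathcal V\subseteq\mathcal C$, let $\mathcal V_{x\to y}=\{c\in\mathcal V:c(x)=y\}$.

For words over $[b]$, we write $u\preceq v$ if $u$ is a prefix of $v$. The *cone* of $u$ is $\{v:u\preceq v\}$. A pair $(v,u)$ is a *fork of type $(i,j)$* if $i\ne j$ and some word $z$ satisfies $zi\preceq v$ and $zj\preceq u$.

Let $\Gamma_n$ be the set of words of length at most $n$. Those of length $n$ are *leaves*, and the others are *internal*. An *embedding* $e:\Gamma_r\to\Gamma_n$ satisfies $e(u)i\preceq e(ui)$ for all internal $u$ and all $i\in[b]$. Embeddings preserve prefixes and fork types.

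### 2.2. Shuffled List Transductive Online Learning Framework

A *pool* is a finite set $S\subseteq\mathcal X$. Give its members independent uniform *times* $\tau(x)\in(0,1)$, and present them in increasing order of time. In each round, the learner names $L$ labels and the adversary reveals a label. The revealed labels must agree with some $c\in\mathcal C$.

**Definition 2.1** (Shuffled Mistake Bound). Let $M(S,\tau)$ be the optimal worst-case number of mistakes of a deterministic learner that knows the order. Define
$$\mathbf M^{\rm sh}(\mathcal Q,T)=\sup_{|S|\le T}\mathbb E_\tau M(S,\tau).$$

Clearly $\mathbf M^{\rm sh}\le\mathbf M^\star$.

### 2.3. Combinatorial Complexity Parameters

**Definition 2.2** (Trees). A *tree* of depth $n$ assigns to each internal $u\in\Gamma_n$ an instance $x_u$ and distinct labels $y_{u,1},\dots,y_{u,b}$. It is *on* $A$ if all its instances lie in $A$. A concept $c$ *reaches* $v$ if $c(x_u)=y_{u,i}$ whenever $ui\preceq v$. The tree is *shattered* by $\mathcal V$ if every leaf is reached by a member of $\mathcal V$. By default, $\mathcal V=\mathcal C$.

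An embedding $e$ defines a *subtree*, with instances $x_{e(u)}$ and labels $y_{e(u),i}$. Subtrees of shattered trees are shattered.

The list Littlestone dimension $\mathrm{LD}$ is the supremum of the depths of shattered trees. The dimension $\mathrm D$ is the same supremum over trees with a single instance on each level. For $\mathrm B$, such trees may also repeat labels at a node, and one takes the supremum of the $d$ for which every path has at least $d$ nodes with distinct labels.

We use the following results of Hanneke and Shaeiri (2025):
$$\mathbf M^\star\le\mathrm B\le\mathrm{LD},\qquad \mathrm D<\infty\Rightarrow\mathbf M^\star=O(\log T),\qquad \mathrm B=\infty\Rightarrow\mathbf M^\star=\Omega(\log T).\tag{1}$$

**Definition 2.3** (Thick Dimension). A *thick tree of width $w$* has, at each internal node $u$, a set $W_u$ of $w$ instances and $b$ distinct labels. It is shattered by $\mathcal V$ if every choice of instances $x_u\in W_u$ gives a tree shattered by $\mathcal V$. The dimension $\mathrm{Th}$ is the supremum of the $d$ for which a thick tree of width and depth $d$ is shattered.

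**Definition 2.4** (Quiet Dimension). A tree is *quiet* if there are a label $y_0$ and concepts $c_\ell$ reaching its leaves $\ell$ such that $c_\ell(x_v)=y_0$ for every internal $v\not\preceq\ell$. The dimension $\mathrm{Qu}$ is the supremum of the depths of quiet trees.

### 2.4. Tools

We use three published theorems.

- **Tree Ramsey theorem** (Deuber, 1975). For all $r\le n$ and $q$, there is $n'$ with the following property. For every $q$-coloring of the embeddings $\Gamma_r\to\Gamma_{n'}$, there is an embedding $e:\Gamma_n\to\Gamma_{n'}$ such that all compositions $e\circ e'$ with embeddings $e':\Gamma_r\to\Gamma_n$ have the same color.
- **Product Ramsey theorem** (Graham, Rothschild and Spencer, 1990). For all $s,w,q$, there is $w'$ such that every $q$-coloring of $\binom{[w']}2^s$ is constant on some $\prod_{i\le s}\binom{W_i}2$ with all $|W_i|=w$.
- **Disjoint occurrence** (Reimer, 2000). In a finite product probability space, let each event $E_\alpha$ be determined by a set $I_\alpha$ of coordinates. The probability that $h$ of these events with pairwise disjoint sets $I_\alpha$ occur is at most $\Pr[\bigcup_\alpha E_\alpha]^h$.

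The *rank* of a set $U$ of internal nodes is the largest $r$ for which some embedding of $\Gamma_r$ maps all internal nodes into $U$. Part (b) below is a simple relative of the density arguments of Pach, Solymosi and Tardos (2012).

**Lemma 2.5.** *(a) We have $\operatorname{rank}(U\cup U')\le\operatorname{rank}U+\operatorname{rank}U'$. (b) A uniformly random downward path from any node meets $U$ at most $b\operatorname{rank}U$ times in expectation.*

*Proof.* Let $r_U(v)$ be the rank of the part of $U$ in the cone of $v$. It never increases along a path. If $v\in U$, it decreases at some child of $v$. This proves (b).

For (a), pass to a subtree whose internal nodes all lie in $U\cup U'$, and compute ranks within it. From every internal node we can move to a child that decreases $r_U+r_{U'}$. ∎

Call a tree on $S$ *timely* if there are concepts $c_\ell$ reaching its leaves such that, for each internal $u$, the concepts $c_\ell$ with $\ell\succeq u$ agree on all members of $S$ earlier than $x_u$. Subtrees of timely trees are timely. Times increase along each path, since the concepts below $ui$ agree up to and including $x_u$ but disagree on $x_{ui}$.

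The next lemma restates the rank characterization of Ben-David et al. (1997) and Hanneke and Shaeiri (2025).

**Lemma 2.6.** *For any label space, $M(S,\tau)$ is the largest depth of a timely tree.*

*Proof.* At node $u$ of a timely tree, the adversary gives the common labels until $x_u$ arrives. It then gives a label $y_{u,i}$ missing from the list and moves to $ui$.

Conversely, for nonempty $\mathcal V$ let $d(\mathcal V)$ be the largest depth of a timely tree with concepts from $\mathcal V$. Let $\mathcal V$ be the set of concepts consistent with the past when $x$ arrives. At most $L$ labels $y$ have $d(\mathcal V_{x\to y})=d(\mathcal V)$, since $b$ such trees could be joined at $x$. The learner lists these labels, so every mistake decreases $d$. ∎

A random leaf of a timely tree of depth $m$ forces $m/b$ expected mistakes on any randomized learner. Hence all our rates also hold for randomized learners, up to constant factors.

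A *box* is a finite set $I$ of instances together with a set of $b$ labels for each $x\in I$. A class shatters the box if it realizes every selection of these labels. Let $\mathrm N$ be the supremum of $|I|$ over shattered boxes. The following is an order-free form of the shattering argument of Hanneke et al. (2024) and Hanneke and Shaeiri (2025, 2026).

**Lemma 2.7.** *If $\mathrm N<\infty$, every shattered tree on a set $A$ of $n$ instances has depth at most $\kappa\log(n+1)$. Moreover, $\mathrm N<\infty$ if and only if $\mathrm D<\infty$, and both follow from $\mathrm{Th}<\infty$.*

*Proof.* Let $\Phi(\mathcal V)$ count the boxes on $A$ shattered by $\mathcal V$. For nonempty $\mathcal V$, we have $1\le\Phi(\mathcal V)\le(1+nk^b)^{\mathrm N}$.

Fix $x\in A$ and distinct labels $y_1,\dots,y_b$. A box shattered by some $\mathcal V_{x\to y_i}$ omits $x$ and is shattered by $\mathcal V$. If all $b$ classes shatter it, then $\mathcal V$ also shatters its extension to $x$. Therefore
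$$\sum_i\Phi(\mathcal V_{x\to y_i})\le L\,\Phi(\mathcal V).$$
Some path of the tree thus multiplies $\Phi$ by at most $L/b$ at every step, which proves the depth bound.

A tree of depth $n$ with one instance per level uses at most $n$ instances, so $\mathrm N<\infty$ implies $\mathrm D<\infty$. Also $\mathrm N\le\mathrm D$. Finally, if $\mathrm N=\infty$, there are arbitrarily large shattered boxes with the same label set at every instance. Disjoint subsets of such a box form shattered thick trees. ∎

## 3. The Five Regimes

*Proof of Theorem 1.1.* Case (i) follows from (1). Case (ii) combines Lemmas 3.2 and A.4, and case (iii) combines Lemmas 3.3 and A.2. Case (iv) follows from Lemma 3.4 and (1). In case (v), Lemma 2.7 gives a shattered box of size $T$, which forces $T$ mistakes in every order.

The five conditions are exhaustive. They are mutually exclusive because their conclusions are. ∎

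### 3.1. Lower Bound $\log\log T$

A tree, together with concepts $c_\ell$ reaching its leaves, is *canonical* if there are labels $y_1,\dots,y_b$ and a function $f$ such that

- $y_{u,i}=y_i$ for all $u$ and $i$, and
- $c_\ell(x_v)=f(i,j)$ whenever $v$ is internal and $(v,\ell)$ is a fork of type $(i,j)$.

Both canonical and quiet trees have the following property:
$$\text{the concepts }c_\ell\text{ with }\ell\succeq u\text{ agree on }x_v\text{ whenever }v\text{ is outside the cone of }u.\tag{2}$$
These concepts disagree on $x_u$. Hence distinct nodes of such a tree carry distinct instances.

**Lemma 3.1.** *If $\mathrm B=\infty$, there are canonical trees of every depth.*

*Proof.* By (1), there is a shattered tree of depth $n'+1$ for any $n'$. Fix a concept $c_u$ reaching each $u\in\Gamma_{n'}$. Color an embedding $e:\Gamma_1\to\Gamma_{n'}$ by the labels at $e(\emptyset)$ and the table $\big(c_{e(j)}(x_{e(i)})\big)_{i\ne j}$.

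Apply the tree Ramsey theorem. In the resulting subtree, every internal node is $e(\emptyset)$ for some $e$, and every fork of type $(i,j)$ is $(e(i),e(j))$ for some $e$. The subtree is therefore canonical. ∎

**Lemma 3.2.** *If $\mathrm B=\infty$, then $\mathbf M^{\rm sh}(\mathcal Q,T)=\Omega(\log\log T)$.*

*Proof.* Use as the pool all instances of a canonical tree of depth $n=\lfloor\log_bT\rfloor$. Put $m=\lfloor\frac12\log_bn\rfloor$. The last $m$ internal levels form $b^{n-m}$ disjoint subtrees, each with at most $\sqrt n$ instances.

Independently, each of these subtrees arrives in breadth-first order with probability at least $n^{-\sqrt n}$. Since $b^{n-m}n^{-\sqrt n}\to\infty$, one of them does so with probability tending to one. That subtree is timely by (2). ∎

### 3.2. Lower Bound $\log T/\log\log T$

**Lemma 3.3.** *If $\mathrm{Qu}=\infty$, then $\mathbf M^{\rm sh}(\mathcal Q,T)=\Omega(\log T/\log\log T)$.*

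*Proof.* Let $w=m^3$, and take a quiet tree of depth $m(w+1)$. Fix distinct words $a_1,\dots,a_w$ of length $w$. A *gate of level $j$* is a word $a_{s_1}i_1\cdots a_{s_j}i_j$, where each $s_t\in[w]$ and $i_t\in[b]$. For every gate $g$ of level less than $m$, put the $w$ instances $x_{ga_s}$ into the pool. The pool has at most $(bw)^m$ members.

With probability at least $1-(bw)^me^{-m^2}=1-o(1)$, every gate of every level $j<m$ has an instance whose time lies in $(j/m,(j+1)/m]$. Starting at the empty gate, choose such a node $v$, and repeat at the gates $v1,\dots,vb$. This gives a subtree of depth $m$ whose times increase along paths and whose leaves are leaves of the quiet tree.

The only pool nodes that are prefixes of one of these leaves are the chosen nodes on its path. Consider a pool instance earlier than a chosen $x_v$. Either it belongs to a chosen ancestor of $v$, or every leaf of the subtree below $v$ labels it $y_0$. The subtree is therefore timely.

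Finally, take the largest $m$ with $(bm^3)^m\le T$. ∎

### 3.3. Lower Bound $\log T$

**Lemma 3.4.** *If $\mathrm{Th}=\infty$, then $\mathbf M^{\rm sh}(\mathcal Q,T)=\Omega(\log T)$.*

*Proof.* Fix $n$, and put $w=(2b)^n$. Take a shattered thick tree of sufficiently large depth $n'+1$ and much larger width. Shrink its sets $W_v$ to make them pairwise disjoint, and order each set linearly. For every selection $\sigma(v)\in W_v$ and every $u\in\Gamma_{n'}$, fix a concept $c_{u,\sigma}$ reaching $u$ in the selected tree.

Color a choice of one pair from each $W_v$ by the table of all values $c_{u,\sigma}(x)$, where $\sigma$ and $x$ are taken from those pairs. By the product Ramsey theorem, we may shrink every set to size $w+1$ so that the color is constant. Then discard the largest member of each set, so that any remaining member can serve as the smaller member of a pair.

For $x\in W_v$, the value $c_{u,\sigma}(x)$ now depends only on $v$, on $u$, and on whether $x$ is less than, equal to, or greater than $\sigma(v)$. Call this triple of values $\chi(v,u)$.

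Color each embedding $e:\Gamma_1\to\Gamma_{n'}$ by $\big(\chi(e(s),e(t))\big)_{s,t\in\Gamma_1}$, and pass to a monochromatic subtree of depth $n$. Fix $\sigma$ arbitrarily outside its internal nodes, and index the subtree by $\Gamma_n$. As in (2), for every $\sigma$ the concepts $c_{\ell,\sigma}$ with $\ell\succeq u$ agree on all of $W_v$ whenever $v$ is an internal node outside the cone of $u$.

Form the pool by taking $(2b)^{n-|v|}$ instances from each internal $W_v$. It has at most $2(2b)^n$ members. Let $\sigma(v)$ be the earliest pool member of $W_v$. Call $u$ *leading* if $\sigma(u)$ is the earliest pool instance in the cone of $u$. At least half of those instances belong to $W_u$, so $u$ is leading with probability at least $1/2$.

Every subtree whose internal nodes are leading is timely. A random path meets at least $n/2$ leading nodes in expectation, so Lemma 2.5(b) gives $\mathbb E M(S,\tau)\ge n/(2b)$. Take the largest $n$ with $2(2b)^n\le T$. ∎

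## 4. Dependence on the List Size

A canonical tree with one off-path label is quiet. We now show that $L$ off-path labels produce thick trees. There is room between these two possibilities only when $L\ge3$.

**Lemma 4.1.** *Suppose that $\mathrm B=\infty$. If $L=1$, then $\mathrm{Th}=\infty$. If $L=2$, then $\mathrm{Th}=\infty$ or $\mathrm{Qu}=\infty$.*

*Proof.* By Lemma 3.1, one choice of $(y_1,\dots,y_b,f)$ occurs in arbitrarily deep canonical trees. If $f$ is constant, then $\mathrm{Qu}=\infty$. It therefore suffices to show that $\mathrm{Th}=\infty$ whenever $f$ takes at least $L$ values.

Choose distinct values $f(i_1,j_1),\dots,f(i_L,j_L)$, and choose $i$ so that $y_i$ differs from all of them. Given a node $u$ and a width $w$, put
$$v=ui_1\cdots i_L,\qquad W=\{x_{vi^t}:0\le t<w\}.$$
For $s\le L$, all leaves below $ui_1\cdots i_{s-1}j_s$ label every member of $W$ by $f(i_s,j_s)$. All leaves below $vi^w$ label every member of $W$ by $y_i$.

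Use $W$ as a root set, and repeat below these $b$ nodes. A canonical tree of depth at least $w(L+w)$ thus yields a shattered thick tree of width and depth $w$. ∎

*Proof of Theorem 1.2.* Lemma 4.1 excludes the stated cases, and Theorem 1.1 then gives the lower bounds. Propositions B.1–B.3 realize every remaining case with $L+1$ labels and attain $g_L$. ∎

Theorem 1.3 follows from Proposition B.4 and (1).

## 5. Conclusion, Discussion, and Future Directions

For finite label spaces, shuffling splits the logarithmic regime into one, two or three regimes, according to whether $L=1$, $L=2$ or $L\ge3$. Distinctness of the instances matters here. If every instance has infinitely many copies, then $\mathrm B=\infty$ implies $\mathrm{Th}=\infty$, and the original trichotomy returns.

Two questions remain open. First, is the rate in case (ii) always $\Theta(\log\log T)$? We prove this for the class in Proposition B.3, while the general upper bound loses a factor $(\log\log T)^{o(1)}$. Second, what is the classification for infinite label spaces? By Theorem 1.3, even its bounded case needs a different dimension.

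## References

- S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.
- M. Bernasconi, A. Celli, R. Colini-Baldeschi, F. Fusco, S. Leonardi, M. Russo. Online learning in the random order model. arXiv:2510.02820, 2025.
- Z. Chase, S. Hanneke, S. Moran, J. Shafer. Optimal mistake bounds for transductive online learning. arXiv:2512.12567, 2025.
- W. Deuber. A generalization of Ramsey's theorem for regular trees. *J. Combin. Theory Ser. B*, 1975.
- I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Self-directed linear classification. *COLT*, 2023.
- P. Erdős, P. Tetali. Representations of integers as the sum of $k$ terms. *Random Structures & Algorithms*, 1990.
- S. Goldman, R. Rivest, R. Schapire. Learning binary relations and total orders. *SIAM J. Comput.*, 1993.
- R. Graham, B. Rothschild, J. Spencer. *Ramsey Theory*, second edition. Wiley, 1990.
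- S. Hanneke, S. Moran, H. Schefler, I. Tsubari. Private list learnability vs. online list learnability. arXiv:2506.12856, 2025.
- S. Hanneke, S. Moran, J. Shafer. A trichotomy for transductive online learning. *NeurIPS*, 2023.
- S. Hanneke, V. Raman, A. Shaeiri, U. Subedi. Multiclass transductive online learning. *NeurIPS*, 2024.
- S. Hanneke, A. Shaeiri. A trichotomy for list transductive online learning. *ICML*, 2025.
- S. Hanneke, A. Shaeiri. A theory of adversary-directed online learning. arXiv:2612.00319, 2026.
- S. Moran, O. Sharon, I. Tsubari, S. Yosebashvili. List online classification. *COLT*, 2023.
- J. Pach, J. Solymosi, G. Tardos. Remarks on a Ramsey theory for trees. *Combinatorica*, 2012.
- D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combin. Probab. Comput.*, 2000.

## A. Upper Bounds Proofs

### A.1. Upper Bound $\log T/\log\log T$

**Lemma A.1.** *Suppose that $\mathrm{Th}<\infty$. There is a constant $\kappa_0\ge2$ with the following property. For all $n\ge2$, $j\ge1$, and sets $A$ of at most $n$ instances, there is a family of at most $n^{\kappa_0}\kappa_0^{\,j}$ sequences of $j$ distinct members of $A$ such that every shattered tree of depth $j$ on $A$ has a path whose instance sequence is in the family.*

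*Proof.* Put $w=\mathrm{Th}+1$, and consider only thick trees of width $w$ on $A$. For nonempty $\mathcal V$, let $\theta(\mathcal V)<w$ be the largest depth of such a tree shattered by $\mathcal V$. Let $\Phi(\mathcal V)$ count the thick trees of that depth shattered by $\mathcal V$, where there is one tree of depth zero. Then $1\le\Phi(\mathcal V)\le H:=(n^wk^b)^{b^w}$. Define
$$\Psi(\mathcal V)=(nH^b)^{\theta(\mathcal V)}\,\Phi(\mathcal V)^b,$$
so that $1\le\Psi(\mathcal V)\le n^\kappa$.

A *split* of $\mathcal V$ consists of $x\in A$ and distinct labels $y_1,\dots,y_b$ for which every child $\mathcal V_i=\mathcal V_{x\to y_i}$ is nonempty. We claim that
$$\sum_{\text{splits}}\min_i\Psi(\mathcal V_i)\le wk^b\,\Psi(\mathcal V).\tag{3}$$

Write $\theta=\theta(\mathcal V)$. A split with some $\theta(\mathcal V_i)<\theta$ contributes at most $\Psi(\mathcal V)/n$. Together, these splits contribute at most $k^b\Psi(\mathcal V)$.

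Every other split contributes at most $(nH^b)^\theta\prod_i\Phi(\mathcal V_i)$. Fix the labels. The product counts tuples $(P_1,\dots,P_b)$ of thick trees of depth $\theta$, with $P_i$ shattered by $\mathcal V_{x\to y_i}$ and hence by $\mathcal V$. There are at most $\Phi(\mathcal V)^b$ possible tuples.

If one tuple were counted for $w$ different instances $x$, those instances would form the root set of a thick tree of depth $\theta+1$ shattered by $\mathcal V$. This is impossible. Summing over labels, these splits contribute at most $(w-1)k^b\Psi(\mathcal V)$, which proves (3).

For each split, fix a child attaining the minimum. Starting at $\mathcal C$, consider all sequences of $j$ splits in which each split is applied to the preceding minimizing child. By (3), the potentials of their final classes sum to at most $(wk^b)^j\Psi(\mathcal C)$. Since each potential is at least one, this also bounds the number of sequences.

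No instance is split twice in a sequence. Every shattered tree of depth $j$ on $A$ contains one of the sequences as a path, found by following minimizing children. ∎

**Lemma A.2.** *If $\mathrm{Th}<\infty$, then $\mathbf M^{\rm sh}(\mathcal Q,T)=O(\log T/\log\log T)$.*

*Proof.* Times increase along every path of a timely tree. Hence Lemma A.1 gives
$$\Pr[M(S,\tau)\ge j]\le T^{\kappa_0}\kappa_0^{\,j}/j!.$$
This is at most $1/T$ for $j=\lceil\kappa\log T/\log\log T\rceil$, and $M(S,\tau)\le T$ always. ∎

### A.2. Upper Bound $(\log\log T)^{1+o(1)}$

A *stem* of a tree is its restriction to a nonempty prefix-closed set $U$ of internal nodes. The *exits* of the stem are the nodes $ui\notin U$ with $u\in U$. A set $Z$ of instances *blocks* the stem if it is impossible to choose one concept reaching each exit so that the chosen concepts all agree on $Z$.

**Lemma A.3.** *If $\mathrm{Qu}<\infty$, there is $R$ such that every shattered tree of depth $R$ has a stem $U$ blocked by $\{x_v:v\text{ internal},\ v\notin U\}$.*

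*Proof.* Put $d=\mathrm{Qu}+1$. Suppose that a shattered tree of very large depth has no such stem.

This property passes to subtrees. Given an embedding $e$ and a stem $U$ of its subtree, let $U'$ consist of all prefixes of members of $e(U)$. Then $e(v)\notin U'$ for $v\notin U$. For each exit $ui$ of $U$, the path from $e(u)i$ to $e(ui)$ contains an exit of $U'$. Concepts that work for $U'$ therefore work for $U$.

Color each embedding of $\Gamma_d$ by its edge labels and by the set of labelings that $\mathcal C$ induces on its internal nodes. Put $h=k(d+1)$. By the tree Ramsey theorem, we may pass to a subtree of depth $2h+kd$ in which all embeddings of $\Gamma_d$ have the same color. We work in this subtree.

Call the words $1i_11i_2\cdots1i_j1$, for $0\le j<h$, *spine nodes*. They form a set of rank $h$. Let $U$ be the set of their prefixes. The *twig* of a spine node $v1$ is the cone of $v2$. It avoids $U$ and has depth at least $kd$.

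By assumption, there are concepts reaching the exits of $U$ that give a common labeling $\beta$ to all internal nodes outside $U$. By Lemma 2.5(a), each twig contains a subtree of depth $d$ on whose internal nodes $\beta$ is constant. Color the spine node by that constant. Applying Lemma 2.5(a) again, the spine nodes of some color $y_0$ have rank at least $d+1$. Hence an embedding $g$ maps all of $\Gamma_d$ to spine nodes of color $y_0$.

For a leaf $\ell$ of $\Gamma_d$, define $e_\ell$ as follows. It equals $g$ on the prefixes of $\ell$. If $u$ is a proper prefix of $\ell$ and $ui\not\preceq\ell$, it embeds the cone of $ui$ in the constant subtree of the twig of $g(ui)$. This twig lies below $g(u)i$, so $e_\ell$ is an embedding.

Take the concept chosen for any exit of $U$ below $g(\ell)$. In the subtree $e_\ell$, it reaches $\ell$ and labels every off-path internal node by $y_0$. All embeddings of $\Gamma_d$ have the same color, so any fixed subtree of depth $d$ has such a concept for every $\ell$. That subtree is quiet, a contradiction. ∎

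**Lemma A.4.** *If $\mathrm{Th}<\infty$ and $\mathrm{Qu}<\infty$, then*
$$\mathbf M^{\rm sh}(\mathcal Q,T)\le\log\log T\cdot2^{O(\sqrt{\log\log\log T})}.$$

*Proof.* Fix a pool $S$ with $|S|\le T$, where $T$ is large. Take $R$ from Lemma A.3, and put $s=b^R$. In this proof, a stem means a stem of a shattered tree of depth $R$ on $S$. For some integer constant $\kappa_1$ and every $n\ge2$, any set of at most $n$ instances supports at most $n^{\kappa_1}$ stems.

**Step 1: Blocking sets.** For each stem $P$, fix a maximal family of pairwise disjoint blocking subsets of $S$ of size at most $s$. Blocking sets are nonempty, since all exits can be reached. Let $Z_P$ be the union of the family. It does not depend on $\tau$, and it meets every blocking subset of $S$ of size at most $s$.

Write $\tau(P)$ for the time of the root instance. Call $P$ *small* if
$$|Z_P|\le\kappa_2\,\tau(P)^{-s}\log T,$$
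where $\kappa_2$ is a large constant. Call a shattered tree on $S$ *admissible* if all stems of all its depth-$R$ subtrees are small. Admissibility passes to subtrees, and depends only on the times of the tree's own instances.

We claim that, with probability at least $1-1/T$, every timely tree is admissible. If $P$ is a stem of a timely tree, no blocking set arrives entirely before its root.

Fix $P$, and condition on a value $\tau(P)=t$ for which $P$ is not small. At least $|Z_P|/s-1$ members of its family avoid the root instance. Independently, each arrives entirely before $t$ with probability at least $t^s$. The probability that none does is at most $\exp(1-\kappa_2(\log T)/s)$. A union bound over stems proves the claim.

For $A\subseteq S$, let $\rho(A)$ be the largest depth of an admissible tree on $A$. Lemmas 2.5(a) and 2.7 give
$$\rho(A\cup A')\le\rho(A)+\rho(A'),\qquad \rho(A)\le\kappa\log(|A|+1).\tag{4}$$

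**Step 2: Localization.** We show that, for every $\tau$ and every $A\subseteq S$,
$$\rho(A)\le\kappa\Big(1+\max_{P\text{ small, on }A}\rho(A\cap Z_P)\Big),\tag{5}$$
where an empty maximum is zero.

Let $r$ be the maximum, and put $q=s2^sbr+1$. Suppose that an admissible tree on $A$ has depth $Rq$. Embed $\Gamma_R$ in it at random, from the top down. To place an internal node $ui$, start at $e(u)i$ and take a uniformly random downward walk, whose length is uniform in $\{0,\dots,q-1\}$. Place the root in the same way, starting at the root of the tree. Place each leaf $ui$ at $e(u)i$.

Fix a nonempty prefix-closed set $U$ of internal nodes and an internal node $v\notin U$. Condition on $e$ outside the cone of $v$. Since $U$ avoids this cone, the stem $P$ on $U$ is now fixed, and it is small. The nodes of the tree with instances in $Z_P$ have rank at most $r$. Lemma 2.5(b) gives
$$\Pr[x_{e(v)}\in Z_P]\le br/q.$$

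There are at most $s2^s$ pairs $(U,v)$, so some embedding avoids all these events. By Lemma A.3, its subtree has a stem $P$ blocked by at most $s$ instances, all outside $Z_P$. This contradicts the choice of $Z_P$ and proves (5).

**Step 3: Time scales.** Put $p_a=2^{-2^a}$ and $a_0=\lceil\log\log\log T\rceil$, so that $\log T\le1/p_{a_0}\le\log^2T$. An instance has *scale $a$* if its time lies in $(p_{a+1},p_a]$. With $\gamma=2s+2$, for large $T$ we have
$$|Z_P|\le p_a^{-\gamma}\quad\text{whenever $P$ is small, }a\ge a_0,\text{ and }\tau(P)>p_{a+1}.\tag{6}$$

For an interval $I$ of integers that are at least $a_0$, let $A_I$ be the set of members of $A$ whose scale is in $I$. Define $F(j)$ as the least integer $m\ge1$ with the following property. For every such interval $I$ with $|I|\le j$ and $a=\max I$, and every nonrandom $A\subseteq S$ with $|A|\le p_a^{-\gamma}$,
$$\Pr[\rho(A_I)\ge m]\le p_a.$$
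All our bounds on $F$ will be uniform in $S$ and $T$.

For a single scale, Lemma A.1 bounds this probability by $p_a^{-\gamma\kappa_0}(\kappa_0p_a)^m$. Since $\kappa_0\le p_a^{-1/2}$ for large $T$, we obtain
$$F(1)\le\kappa.\tag{7}$$

Next, for $I$ and $A$ as in the definition of $F(j)$, and every integer $h\ge1$, we claim that
$$\Pr\big[\rho(A_I)>\kappa(F(j)+\log h)\big]\le p_a^h.\tag{8}$$
We use a maximal disjoint family, in the manner of Erdős and Tetali (1990). Put $m=F(j)$. Whether a given tree is admissible and on $A_I$ is determined by comparing its own times with finitely many thresholds. Disjoint occurrence therefore applies.

Except with probability $p_a^h$, there are no $h$ instance-disjoint admissible trees of depth $m$ on $A_I$. The instances of a maximal disjoint family then form a set $E$ with $|E|<hb^m$ and $\rho(A_I\setminus E)<m$. Now (4) gives (8).

**Step 4: Recursion.** We show that, for positive integers $t$ and $j$,
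$$F(tj)\le\kappa t\big(F(j)+tj\big).\tag{9}$$

Take $I$, $a$ and $A$ as in the definition of $F(tj)$. Split $I$ into at most $t$ nonempty intervals $J$ of length at most $j$, and write $a_J=\max J$. Consider all pairs $(J,P)$ in which $P$ is a stem on $A$ with $|Z_P|\le p_{a_J}^{-\gamma}$. This collection is nonrandom, and its size is at most
$$(a+1)p_a^{-\gamma\kappa_1}\le p_a^{-\gamma\kappa_1-1}.$$

For each pair, apply (8) to $J$ and $A\cap Z_P$ with $h=(\gamma\kappa_1+2)2^{a-a_J}$. Then $\log h\le tj+\kappa$, and the failure probability is at most $p_{a_J}^h=p_a^{\gamma\kappa_1+2}$. With probability at least $1-p_a$, all pairs therefore satisfy
$$\rho(A_J\cap Z_P)\le\kappa(F(j)+tj).$$
By (6), the pairs include every small stem on $A_J$. Apply (5) to each $A_J$ and sum using (4). This proves (9).

**Step 5: Conclusion.** By (9),
$$F(t^i)/t^i\le\kappa\big(F(t^{i-1})/t^{i-1}+t\big).$$
Together with (7), this gives $F(t^i)\le(2\kappa t)^{i+1}$.

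Put $K=\lceil\log(3\log T)\rceil$, $i=\lceil\sqrt{\log K}\rceil$ and $t=2^i$. Then $K\le t^i\le K2^{2i}$, and hence
$$F(K)\le K\,2^{O(\sqrt{\log K})}.$$

Since $p_K\le T^{-3}$, we may take $A=S$ and $I=[a_0,K]$ in the definition of $F(K)$. Thus $\rho(S_I)<F(K)$ except with probability $T^{-3}$. With probability at least $1-T^{-2}$, no instance has scale above $K$.

The remaining instances form a set $S'$ with times above $p_{a_0}$. By (6), every small stem on $S'$ has $|Z_P|\le(\log T)^{2\gamma}$. So (4) and (5) give $\rho(S')=O(\log\log T)$.

With probability at least $1-3/T$, we conclude that
$$M(S,\tau)\le\rho(S)\le F(K)+O(\log\log T).$$
The exceptional event adds at most 3 to the expectation. ∎

## B. Examples

### B.1. Three Branch Classes

Let $\mathcal X$ be the set of finite words over $[b]$. There is one concept $c_\omega$ for each infinite word $\omega$ that is eventually equal to 1. If $xi$ is a prefix of $\omega$, then $c_\omega(x)=i$. Otherwise, $\omega$ passes to the *left* or *right* of $x$, according to whether it has the smaller or larger letter at the first difference. The three classes label these cases as follows.

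| Class | $\omega$ passes left | $\omega$ passes right |
|---|---|---|
| $\mathcal C_{\rm quiet}$ | $1$ | $1$ |
| $\mathcal C_{\rm side}$ | $1$ | $b$ |
| $\mathcal C_{\rm name}$ | $\omega$ | $1$ |

The first is the standard class of branches of a tree. The first two use $b$ labels, and the third uses countably many. In each class, presenting the words of length less than $n$ in preorder makes them a timely tree of depth $n$. Hence all three have $\mathrm B=\infty$.

### B.2. Main Results on the Rates

**Proposition B.1.** *For every $L$, cases (i), (iv) and (v) occur with $L+1$ labels.*

*Proof.* For (i) and (v), take all $[b]$-valued functions on a singleton and on an infinite set, respectively.

For (iv), take $\mathcal C_{\rm quiet}$ and give every instance infinitely many copies. Then $\mathrm{Th}=\infty$. Copies of one word receive equal labels, and incomparable words cannot both receive label 2. If $xi\preceq z$, then $c(z)=2$ forces $c(x)=i$. Thus $\mathrm N\le1$, and $\mathrm D<\infty$ by Lemma 2.7. ∎

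From now on assume $b\ge3$, and assume $b\ge4$ for $\mathcal C_{\rm side}$. Labels 2 and 3 then occur only on the concept's own branch. In a shattered tree whose labels at every node are $[b]$, we have:
$$\text{if $z$ lies below the edge labeled $i\in\{2,3\}$ leaving $x$, then }xi\preceq z.\tag{10}$$
Indeed, two concepts through that edge give $z$ the labels 2 and 3. Their words both extend $xi$, and their longest common prefix is $z$.

For a finite set $A$ of words, let $A_v$ be its part in the cone of $v$. If $A$ is nonempty, then
$$\sum_x\min(|A_{x2}|,|A_{x3}|)\le|A|\log|A|.\tag{11}$$
To see this, charge each term to the members of the smaller side. Along the path to any member, each charge at least halves the part of $A$ in the current cone.

**Proposition B.2.** *For $L\ge2$, the class $\mathcal C_{\rm quiet}$ has $\mathbf M^{\rm sh}=\Theta(\log T/\log\log T)$.*

*Proof.* Clearly $\mathrm{Qu}=\infty$. Suppose that a shattered thick tree of width and depth 2 has root set $\{x,x'\}$, with $|x|\le|x'|$. By (10), the words $x2$ and $x'2$ have a common extension, so $x2\preceq x'$. Likewise $x3\preceq x'$, which is impossible. Hence $\mathrm{Th}\le1$, and case (iii) applies. ∎

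**Proposition B.3.** *For $L\ge3$, the class $\mathcal C_{\rm side}$ has $\mathbf M^{\rm sh}=\Theta(\log\log T)$.*

*Proof.* The lower bound is Lemma 3.2. For the upper bound, fix a pool $S$ with $|S|\le T$. A concept with label 1 at $x$ has label 1 throughout the cones of $x2$ and $x3$, and the same holds for label $b$. The root $x$ of a timely tree must therefore precede all of $S_{x2}\cup S_{x3}$.

For $A\subseteq S$, let $E_0(A)$ be the sure event. Let $E_{m+1}(A)$ be the event that some $x\in A$ precedes all of $A_{x2}\cup A_{x3}$, and that both $E_m(A_{x2})$ and $E_m(A_{x3})$ hold. By (10) and induction, a timely tree of depth $m$ on $A$ implies $E_m(A)$. The event $E_m(A)$ depends only on the relative order within $A$, and requires $|A|\ge2^m-1$.

For $m\ge1$, let $\varepsilon_m$ be the maximum of $\Pr[E_m(A)]/|A|$ over nonempty $A\subseteq S$. Then $\varepsilon_m\le1/(2^m-1)$. For a fixed $x$, the three conditions defining $E_{m+1}(A)$ are independent. By (11),
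$$\Pr[E_{m+1}(A)]\le\varepsilon_m^2\sum_{x\in A}\frac{|A_{x2}|\,|A_{x3}|}{1+|A_{x2}|+|A_{x3}|}\le\varepsilon_m^2\,|A|\log T.$$
Hence $\varepsilon_{m+1}\log T\le(\varepsilon_m\log T)^2$.

For $m_0=\lceil\log(2\log T+1)\rceil$, we have $\varepsilon_{m_0}\log T\le1/2$, and so $\varepsilon_{2m_0}\le T^{-2}$. It follows that $\Pr[M(S,\tau)\ge2m_0]\le1/T$. ∎

**Proposition B.4.** *For $L\ge2$, the class $\mathcal C_{\rm name}$ has $\mathrm B=\infty$ and $\mathbf M^{\rm sh}=O(1)$.*

*Proof.* We already know that $\mathrm B=\infty$. Fix a pool $S$. For $x\in S$, let $G_x$ be the set of pool words that follow the entire cone of $x2$ in preorder. Put
$$r_x=|G_x|,\qquad s_x=\min(|S_{x2}|,|S_{x3}|).$$
Since $S_{x3}\subseteq G_x$, we have $s_x\le r_x$.

Suppose that $x$ is the root of a timely tree of depth $m\ge3$. A label $\omega$ identifies its concept, so the first $m-1$ levels use only labels from $[b]$. Repeated use of (10) gives $s_x\ge2^{m-2}-1\ge2^{m-3}$.

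Let $z_2\in S_{x2}$ and $z_3\in S_{x3}$ be the instances at the children reached by labels 2 and 3. Distinct concepts through $x2$ disagree on every member of $G_x$, because they label it by their own names. Thus both $x$ and $z_2$ precede all of $G_x$. Similarly, both $x$ and $z_3$ precede all of $G_x\setminus S_{x3}$.

For a fixed $x$, the probability of these requirements is at most $8s_x/r_x^2$:

- If $s_x=|S_{x2}|$, a union bound over $z_2$ gives $2s_x/r_x^2$.
- If $s_x=|S_{x3}|\le r_x/2$, a union bound over $z_3$ gives $8s_x/r_x^2$.
- If $s_x>r_x/2$, the requirement on $x$ alone gives $1/r_x\le2s_x/r_x^2$.

Now consider the roots with $2^j\le r_x<2^{j+1}$. Let $A$ be the last $2^{j+2}$ pool words in preorder, or all of $S$ if there are fewer. In preorder, $G_x$ is a final segment of $S$, and $S_{x2}$ immediately precedes it. Hence $s_x\le\min(|A_{x2}|,|A_{x3}|)$. By (11), the values $s_x$ of these roots sum to at most $(j+2)2^{j+2}$. Therefore
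$$\Pr[M(S,\tau)\ge m]\le32\sum_{j\ge m-3}(j+2)2^{-j}.$$
The right side is summable over $m\ge3$ and does not depend on $S$. So $\mathbb E M(S,\tau)$ is bounded by an absolute constant. ∎
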